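# Byzantine Experimental Design: The Minimax Regret of Collaborative Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $M$ agents play the same $K$-armed linear bandit in $\mathbb R^d$ for $T$ rounds and pool their observations through a server. A fraction $\alpha$ of them are Byzantine. Mitra, Adibi, Pappas and Hassani showed that this costs each good agent a regret between $\alpha\sqrt T$ and roughly $\alpha\sqrt{dT}$. We close this gap. Up to logarithmic factors, the minimax regret per agent is
$$\sqrt T\cdot\min\left\{\alpha\sqrt d+\sqrt{d/M},\ \ \alpha+\sqrt{K/M}\right\},$$
so neither earlier bound is tight in general.

When $M\ge d$ we prove a finer result. One experimental design problem determines the minimax simple regret of every finite action set of rank at least two. It also determines the minimax cumulative regret of the hardest subset of that set. Our protocol runs in polynomial time. It builds on the buckets, random committees and median test of Byzantine Spectral Ranking, and uses all bucket sizes at once.

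## 1 Introduction

Recommendation services, robot teams and federated systems all learn by letting many agents explore a common environment. If $M$ honest agents share a linear bandit, each has regret $\tilde O(\sqrt{dT/M})$, a factor $\sqrt M$ less than it would have alone. In an open system, however, some agents may be *Byzantine*: they collude and report whatever harms the others most.

Datar, Rajkumar and Augustine [1] faced such agents in ranking from pairwise comparisons. They split the queries into buckets, give each bucket whole to a random committee, and test each member against the committee's median. A liar who passes the test can be kept, because its effect on the final answer is small. We use this idea to determine how much of the benefit of collaboration survives in linear bandits.

### 1.1 Overview of our Results

To our knowledge, the best previous bounds are the following.

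**Theorem 1 (Informal, from [2]).** *The RCLB protocol gives each good agent regret $\tilde O((\alpha+1/\sqrt M)\sqrt{dT})$. Regret $\Omega(\alpha\sqrt T)$ is unavoidable.*

The two Byzantine terms differ by $\sqrt d$. For constant $\alpha$, the upper bound is no better than playing alone, while the lower bound allows a regret free of the dimension. We first show that a sharper analysis of RCLB cannot close the gap.

**Theorem 2 (Informal).** *If all agents follow the same schedule of pulls, as in RCLB, the regret is $\tilde\Omega(\alpha\sqrt{dT})$ already on $d$ orthogonal arms.*

Giving different agents different work does better, as long as there are not too many arms.

**Theorem 3 (Informal).** *The minimax regret over sets of $K\ge d$ arms in $\mathbb R^d$ is $\tilde\Theta(\Psi\sqrt T)$, where*
$$\Psi=\min\left\{\alpha\sqrt d+\sqrt{d/M},\ \ \alpha+\sqrt{K/M}\right\}.$$

Byzantine agents matter when $\alpha\ge1/\sqrt M$. There are then three regimes.

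| Number of arms | Minimax regret, up to logarithms |
|---|---|
| $K\le\alpha^2M$ | $\alpha\sqrt T$ |
| $\alpha^2M\le K\le\alpha^2Md$ | $\sqrt{KT/M}$ |
| $K\ge\alpha^2Md$ | $\alpha\sqrt{dT}$ |

Particular action sets can be much easier than the worst one. In Section 3 we define a design value $\Gamma_\alpha(\mathcal A)$, which adds an $\ell_1$ term to the classical G-optimal design criterion.

**Theorem 4 (Informal).** *If $M\ge d\ge2$, every finite set $\mathcal A$ spanning $\mathbb R^d$ has minimax simple regret $\tilde\Theta(\Gamma_\alpha(\mathcal A)/\sqrt T)$. Its hardest subset has minimax cumulative regret $\tilde\Theta(\max_{S\subseteq\mathcal A}\Gamma_\alpha(S)\sqrt T)$.*

### 1.2 Related Works

Awerbuch and Kleinberg [3] and Vial, Shakkottai and Srikant [4] studied unstructured bandits with dishonest agents. Dividing arms among agents is a known device, used in [4] and, for honest agents, by Hillel et al. [5]. Qiao and Valiant [6] showed that an $\alpha$ fraction of untrusted batches of size $n$ causes error of order $\alpha/\sqrt n$. This is why it helps to have an agent pull few arms many times.

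Du et al. [7] and Lattimore, Szepesvári and Weisz [8] showed that misspecification of a linear model can be amplified by about $\sqrt d$. We borrow their nearly orthogonal arms and the elimination scheme of [8]. Liu et al. [9] relate misspecification to reward corruption for a single agent with a corruption budget. Our adversary has no such budget.

Several of our tools have precedents. The duality between linear estimators and hard alternatives follows Donoho [10]. Camilleri, Katz-Samuels and Jamieson [11] estimate each arm by a robust importance-weighted mean. Sampling at many precisions appears in streaming algorithms [12], and telescoping over levels in multilevel Monte Carlo [13]. Our masking lemma is a sequential form of the mixture argument of robust statistics [14], which [2] also adapts.

## 2 Problem Setting

We use the model of [2]. The action set $\mathcal A$ consists of $K$ vectors in the unit ball of $\mathbb R^d$, and the unknown parameter $\theta$ lies in the same ball. In each of $T$ rounds, every good agent pulls an arm $x$ and observes $\langle\theta,x\rangle$ plus independent $N(0,1)$ noise. Agents may exchange arbitrary messages with the server between rounds.

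A set $\mathcal B$ of at most $\alpha M$ agents is Byzantine. The bound $\alpha$ is known, and $\alpha\le(1-\kappa)/2$ for a constant $\kappa>0$. As in [1, 2], the set $\mathcal B$ is fixed before the protocol starts. The adversary controlling it knows (1) $\theta$, (2) the protocol, and (3) every reward, message and coin toss so far.

The gap of an arm $x$ is $\max_{a\in\mathcal A}\langle\theta,a-x\rangle$. The *regret* is the expected sum of the gaps of an agent's pulls, averaged over the good agents. If each agent recommends an arm at the end, the *simple regret* is the expected gap of that arm, averaged in the same way.

We write $R^*(\mathcal A)$ and $r^*(\mathcal A)$ for the two minimax values. An agent can recommend a uniformly random past pull, so $R^*\ge Tr^*$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(KMT)$ and of $\kappa$.

## 3 Results for Finite Action Sets

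Let $\pi$ be a distribution with full support on a nonempty set $S\subseteq\mathcal A$. For $u:S\to\mathbb R$ and $a\in\operatorname{span}S$, define
$$N_{\pi,\alpha}(u)=\alpha\,\mathbb E_\pi|u|+\sqrt{\mathbb E_\pi u^2/M},\qquad \|a\|_{\pi,\alpha}=\min\{N_{\pi,\alpha}(u):\mathbb E_\pi[u(x)\,x]=a\}.$$
The constraint says that $\langle\theta,a\rangle$ is a $u$-weighted average of mean rewards. The first term of $N_{\pi,\alpha}$ charges for a bias $\alpha$ on every arm, with the worst signs. The second charges for sampling noise. The *design values* are
$$\Gamma_\alpha(S)=\inf_\pi\max_{a\in S}\|a\|_{\pi,\alpha},\qquad \bar\Gamma_\alpha(\mathcal A)=\max_{\emptyset\ne S\subseteq\mathcal A}\Gamma_\alpha(S).$$
They make sense for all $\alpha\ge0$, and $\Gamma_\alpha\le\Gamma_{t\alpha}\le t\,\Gamma_\alpha$ for $t\ge1$. Appendix A.1 proves the following bounds.

**Lemma 5.** *Let $S$ have $K$ elements and rank $d\ge1$.*

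1. *$\max\{\alpha+1/\sqrt M,\ \sqrt{d/M}\}\le\Gamma_\alpha(S)\le\Psi$.*
2. *If $S$ consists of unit vectors whose pairwise inner products are at most $\eta$ in absolute value, then $\Gamma_\alpha(S)\ge\min\{\alpha/\eta,\sqrt{K/M}\}$.*

### 3.1 Lock-Step Failure

Call a protocol *lock-step* if, in each round, all agents that follow it pull the same arm. RCLB is lock-step when the agents make the pulls of each phase in a common order.

**Theorem 6.** *Let $\mathcal A=\{e_1,\dots,e_d\}$, with $d\ge2$, $T\ge d^2$ and $\alpha\ge1/M$. Every lock-step protocol has worst-case regret at least $c\,\alpha\sqrt{dT/\log(2M)}$, where $c>0$ is absolute.*

*Proof Sketch.* Some arm is pulled only about $T/d$ times by each agent. The Byzantine agents can hide a shift of about $\alpha\sqrt{d/T}$ in its mean. The full proof is in Appendix A.2. ∎

### 3.2 Multiscale Committee Estimation

The bucket size controls a trade-off. An agent that spreads $n$ pulls over $b$ arms has noise $\sqrt{b/n}$ on each, and a liar can hide inside that noise. Small buckets leave little room to lie, but they cover few arms. We therefore use large buckets only to find the arms on which a pilot estimate is wrong. Those arms are then measured in buckets of size one.

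Set
$$\iota=\lceil\log(32KMT^3)\rceil,\qquad h=\lceil80d\iota^2/M\rceil,\qquad Q=hM.$$
Let $k$ and $m$ be the least odd integers with $k\ge2\iota/\kappa^2$ and $m\ge8\iota$, and let $P=2(m+1)\iota k$. Given a depth $L$, put $n=4^L$. For $0\le\ell\le L$ put
$$J_\ell=4^\ell Q,\qquad \rho_\ell=2^\ell\sqrt{2\iota/n}.$$
Let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$. Define $\psi_0=\operatorname{clip}_{10\rho_0}$, and $\psi_\ell=\operatorname{clip}_{10\rho_\ell}-\operatorname{clip}_{5\rho_\ell}$ for $\ell\ge1$.

**Procedure Poll($\ell$).** The input is a list of $J_\ell$ arms.

1. Cut the list into $Q$ buckets of size $4^\ell$, and divide the buckets into $h$ groups of $M$.
2. For each group, do the following $k$ times. Assign its buckets to the agents by a fresh uniformly random bijection. Each agent pulls every entry of its bucket $n/4^\ell$ times and reports the averages.
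3. For each entry, return its $k$ reports and their median.

**Algorithm 1: Estimate($S,L$).**

1. *Design.* Find $\pi$ and $(u_a)_{a\in S}$ with $\mathbb E_\pi[u_a(x)x]=a$ and
$$G:=\max_aN_{\pi,\alpha\sqrt h}(u_a)\le2\,\Gamma_{\alpha\sqrt h}(S).$$
2. *Pilot.* For $\ell=1,\dots,L$, draw $J_\ell$ arms independently from $\pi$ and run Poll($\ell$). Find $\phi$ such that $|\langle\phi,x\rangle|\le1$ on $S$, and $\langle\phi,x\rangle$ is within $\rho_\ell$ of the median for each entry $x$ of each level $\ell$. If there is no such $\phi$, take $\phi=0$.
3. *Trials.* Do the following $m$ times.
   - For $\ell=0,\dots,L$:
     - Draw fresh arms $x_{\ell j}$, $j\le J_\ell$, independently from $\pi$.
     - If $\ell=0$, *promote* all entries. Otherwise run Poll($\ell$), and promote the entries whose median differs from $\langle\phi,x_{\ell j}\rangle$ by more than $3\rho_\ell$, stopping after $Q$ of them.
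     - Pad the promoted list to length $Q$ with arms of $S$, and run Poll(0).
     - For each promoted entry, let $y_{\ell j}$ be its first report in this poll, projected onto the interval of radius $2\rho_0$ around its median.
   - For every $a\in S$, compute
$$Z(a)=\langle\phi,a\rangle+\sum_{\ell=0}^L\frac1{J_\ell}\sum_{j\text{ promoted}}u_a(x_{\ell j})\,\psi_\ell\big(y_{\ell j}-\langle\phi,x_{\ell j}\rangle\big).$$
4. Return the median $\hat\mu(a)$ of the $m$ values of $Z(a)$, and the radius $\epsilon=64\iota\rho_0G/\sqrt h$.

#### 3.2.1 Analysis

**Lemma 7.** *Let $L+1\le\iota$. Algorithm 1 pulls only arms of $S$ and takes at most $Ph4^L$ rounds. If its duration is at most $T$, then with probability at least $1-T^{-2}$,*
$$\max_{a\in S}|\hat\mu(a)-\langle\theta,a\rangle|\le\epsilon\le\frac{200\,\iota^{3/2}\,\Gamma_{\alpha\sqrt h}(S)}{\sqrt{h4^L}}.$$

*Proof Sketch.* The functions $\psi_\ell$ cut the pilot's error into layers of doubling height. Layer $\ell$ is sampled $4^\ell Q$ times, so all layers have the same variance bound. The pilot's error is a linear function that was small on an earlier sample, so only $\tilde O(d)$ entries reach each layer $\ell\ge1$. We can afford to measure all of them in buckets of size one. There a report is Byzantine with probability at most $\alpha$, and the median test limits its effect to $O(\rho_0)$. The full proof is in Appendix A.3. ∎

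**Remark.** The algorithm runs in polynomial time. The pilot is a linear program. For the design, write $w_a(x)=\pi(x)u_a(x)$. The function $h\alpha^2\|w_a\|_1^2+\sum_xw_a(x)^2/(M\pi(x))$ is jointly convex in $(w_a,\pi)$, and its square root is within a factor $\sqrt2$ of $N_{\pi,\alpha\sqrt h}(u_a)$.

### 3.3 Committee Elimination

**Algorithm 2.** Start with $S_0=\mathcal A$. In phase $L=0,1,2,\dots$, run Estimate($S_L,L$) to get $\hat\mu$ and a radius $\epsilon_L$. Let $S_{L+1}$ consist of the arms of $S_L$ whose estimate is within $2\epsilon_L$ of the largest. Stop after $T$ rounds.

**Theorem 8.** *Let $\mathcal A$ span $\mathbb R^d$, let $T\ge Md$, and put $\tilde\alpha=\alpha\sqrt{1+d/M}$. Under Algorithm 2, every good agent has expected regret*
$$O\big(\kappa^{-2}\iota^5\,\bar\Gamma_{\tilde\alpha}(\mathcal A)\sqrt T\big).$$
*Moreover, $r^*(\mathcal A)=O\big(\kappa^{-2}\iota^5\,\Gamma_{\tilde\alpha}(\mathcal A)/\sqrt T\big)$.*

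The proof is in Appendix A.4. A set of smaller rank is handled inside its span.

### 3.4 An Impossibility Result and Optimality

Let $\chi(S)$ be the largest Euclidean norm of a vector $v\in\operatorname{span}S$ with $\max_{x\in S}|\langle v,x\rangle|\le1$. It serves only to keep the hard parameter inside the unit ball.

**Theorem 9.** *Let $\mathcal A$ have rank at least two, and let $T\ge d\,\chi(\mathcal A)^2$. For every $M$ and an absolute constant $c>0$,*
$$\frac{R^*(\mathcal A)}T\ge r^*(\mathcal A)\ge\frac{c\,\Gamma_\alpha(\mathcal A)}{\sqrt{T\log(2M)}}.$$

*Proof Sketch.* As in the impossibility result of [1], the Byzantine agents imitate good ones. They run the protocol on fabricated rewards. This makes the whole population look like good agents whose mean rewards have each moved by up to about $\alpha/\sqrt T$. Duality gives a parameter with an arm of value about $\Gamma_\alpha/\sqrt T$ that, after such a move, cannot be told from zero. The full proof is in Appendix A.5. ∎

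Together these bounds give the formal versions of Theorems 3 and 4, proved in Appendix A.6.

**Theorem 10.** *Let $d\ge2$ and $T\ge Md$.*

1. *If $K\ge d$ and $T\ge d^2$, the supremum of $R^*(\mathcal A)$ over sets of $K$ arms in $\mathbb R^d$ is $\tilde\Theta(\Psi\sqrt T)$.*
2. *If $M\ge d$, $\mathcal A$ spans $\mathbb R^d$, and $T\ge d\max_{S\subseteq\mathcal A}\chi(S)^2$, then*
$$r^*(\mathcal A)=\tilde\Theta\big(\Gamma_\alpha(\mathcal A)/\sqrt T\big),\qquad\max_{S\subseteq\mathcal A}R^*(S)=\tilde\Theta\big(\bar\Gamma_\alpha(\mathcal A)\sqrt T\big).$$

### 3.5 Comparison with Mitra et al.

Up to logarithms, we improve the upper bound of [2] by a factor $\sqrt d$ when $d\le K\le\alpha^2M$. We improve their lower bound by the same factor when $K\ge\max\{d,\alpha^2Md\}$. In between, both bounds move.

The design value also captures gains that $K$ and $d$ alone do not show. Consider the comparison arms $(e_i-e_j)/\sqrt2$. Any subset of them is the edge set of a graph on $d$ vertices. That graph has a subgraph with $O(d)$ edges in which the ends of every original edge are joined by a path of length $O(\log d)$ [15]. Put half the design uniformly on this subgraph and write each arm as a signed sum along its path. This gives
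$$\bar\Gamma_\alpha=O\big((\alpha+\sqrt{d/M})\log d\big).$$
For $M=d$ and constant $\alpha$, Algorithm 2 therefore has regret $\tilde O(\sqrt T)$. Both the bound of [2] and the worst-case rate $\Psi\sqrt T$ are of order $\sqrt{dT}$ here.

## 4 Conclusion and Further Work

We determined the minimax regret of collaborative linear bandits with Byzantine agents up to logarithmic factors, for any number of agents. The finer characterization has two limits: it needs $M\ge d$, and for cumulative regret it describes the hardest subset of an action set. Removing either limit is open, as is finding the exact logarithmic factors. Our upper bound also relies on the Byzantine set being fixed before the committees are drawn. Adaptive corruption and changing action sets are natural next cases.

## A Appendix

### A.1 A Primer on the Design Value

*Proof of Lemma 5.* Work in the span of $S$, and let $\Sigma_\pi=\mathbb E_\pi[xx^\top]$. Subject to $\mathbb E_\pi[u(x)x]=a$, the least value of $\mathbb E_\pi u^2$ is $a^\top\Sigma_\pi^{-1}a$. Its average over $a\sim\pi$ is $d$, so $\Gamma_\alpha\ge\sqrt{d/M}$. If $a$ is an arm of largest Euclidean norm, the constraint forces $\mathbb E_\pi|u|\ge1$. Hence $\Gamma_\alpha\ge\alpha+1/\sqrt M$.

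The Kiefer–Wolfowitz theorem [16] states that $\inf_\pi\max_aa^\top\Sigma_\pi^{-1}a=d$. Since $\mathbb E|u|\le\sqrt{\mathbb Eu^2}$, this gives $\Gamma_\alpha\le\alpha\sqrt d+\sqrt{d/M}$. Taking $\pi$ uniform and $u=K\mathbf 1_{\{a\}}$ gives $\Gamma_\alpha\le\alpha+\sqrt{K/M}$.

For part 2, choose $a$ with $\pi(a)\le1/K$. Taking the inner product of the constraint with $a$ gives
$$1\le\pi(a)|u(a)|+\eta\,\mathbb E_\pi|u|\le\sqrt{\mathbb E_\pi u^2/K}+\eta\,\mathbb E_\pi|u|\le\frac{N_{\pi,\alpha}(u)}{\min\{\alpha/\eta,\sqrt{K/M}\}}.$$
Here we assumed $\alpha>0$; for $\alpha=0$ the claim is trivial. ∎

Write $\operatorname{soft}_\alpha(z)=z-\operatorname{clip}_\alpha(z)$.

**Lemma 11.** *Let $S$ have positive rank, and let $\pi$ have full support on $S$. There are $a\in S$ and $v\in\operatorname{span}S$ with*
$$\langle v,a\rangle=\max_{x\in S}|\langle v,x\rangle|=\Gamma_\alpha(S),\qquad\mathbb E_\pi\operatorname{soft}_\alpha(\langle v,x\rangle)^2\le1/M.$$

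*Proof.* The function $\|\cdot\|_{\pi,\alpha}$ is a quotient of the norm $N_{\pi,\alpha}$, so it is a norm on $\operatorname{span}S$. Let $a$ maximize it over $S$. By the Hahn–Banach theorem, there is $v$ with $\langle v,a\rangle=\|a\|_{\pi,\alpha}$ and $|\langle v,z\rangle|\le\|z\|_{\pi,\alpha}$ for all $z$ in the span. In particular, $\mathbb E_\pi[u(x)\langle v,x\rangle]\le N_{\pi,\alpha}(u)$ for every $u$.

Take $u(x)=\operatorname{soft}_\alpha(\langle v,x\rangle)$. The left side equals $\mathbb E_\pi u^2+\alpha\mathbb E_\pi|u|$. Hence $\mathbb E_\pi u^2\le\sqrt{\mathbb E_\pi u^2/M}$, that is, $\mathbb E_\pi u^2\le1/M$. Finally, multiply $v$ by $\Gamma_\alpha(S)/\|a\|_{\pi,\alpha}\le1$. This can only decrease $|\operatorname{soft}_\alpha(\langle v,x\rangle)|$. ∎

### A.2 Masking and Lock-Step Failure

Fix a protocol. In our attacks, each Byzantine agent runs the prescribed code on fabricated rewards. The *record* consists of the server's coins and the coins, pulls, rewards and recommendations of all $M$ agents, real or fabricated. Let $x_{it}$ be the pull of agent $i$ in round $t$.

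For any function $\nu:\mathcal A\to\mathbb R$, linear or not, let $\mathbb P_\nu$ be the law of the record when all agents are good and arm $x$ has mean $\nu(x)$. Put
$$\beta=\frac\alpha{100},\qquad V=\frac{\beta^2}{400\log(2M)}.$$

**Lemma 12 (Masking).** *Let $\alpha\ge1/M$. Put $D(x)=\langle\theta,x\rangle-\nu(x)$, and suppose $D(x)^2\le V/\log(eT)$ for every arm. Let $E$ be the event that $\sum_tD(x_{it})^2\le V$ for every agent $i$. Under parameter $\theta$, there is an attack with a random set $\mathcal B$ such that:*

- *$|\mathcal B|\le\alpha M$ always, and $\mathbb E|\mathcal B|\le\beta M$;*
- *the law of the record is within total variation distance $0.03+\mathbb P_\nu(E^c)$ of $\mathbb P_\nu$.*

*Proof.* First put each agent in $\mathcal B$ independently with probability $\beta$. Note that $M\ge3$, because $1/M\le\alpha<1/2$.

*The strategy.* Fix an agent and drop its index. Let $D_t=D(x_t)$, and let $z_t$ be its reward in round $t$ minus $\nu(x_t)$. Define
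$$\lambda_t=\exp(D_tz_t-D_t^2/2),\qquad Y_t=1-(1-\beta)\prod_{s\le t}\lambda_s.$$
Under $\mathbb P_\nu$, the process $Y$ is a martingale with $Y_0=\beta$. Let $C_t$ be the conditional expectation of $(Y_t)_+$ under $\mathbb P_\nu$, given the past and $x_t$. A Byzantine agent draws $z_t$ with density $(Y_t)_+/C_t$ relative to $N(0,1)$. If $C_t=0$, we read this ratio as one.

Given $\mathcal B$, the density of the record relative to $\mathbb P_\nu$ is a product over agents, since only the reward distributions have changed. Averaging over $\mathcal B$, the density is
$$\prod_{i=1}^M\left[1-Y_{iT}+\beta\prod_{t=1}^T\frac{(Y_{it})_+}{C_{it}}\right].\tag{1}$$

*The martingales stay positive.* Let $F$ be the event that $Y_{it}\ge\beta/2$ for all $i$ and $t$. If $Y_t<\beta/2$, then
$$\prod_{s\le t}\lambda_s>\frac{1-\beta/2}{1-\beta}\ge e^{\beta/2},$$
so $\sum_{s\le t}D_sz_s>\beta/2$. On $E$ we also have $\sum_{s\le t}D_s^2\le V$. The maximal inequality for the exponential martingale gives
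$$\mathbb P_\nu(E\setminus F)\le Me^{-\beta^2/(8V)}=M(2M)^{-50}\le0.01.$$

*The density is nearly one.* Suppose $Y_{t-1}\ge\beta/2$. Since $Y_t=1-(1-Y_{t-1})\lambda_t$, the negative part of $Y_t$ is at most $\lambda_t\mathbf 1\{\lambda_t>e^{\beta/2}\}$. For a standard Gaussian $g$, the conditional mean of this bound is
$$\Pr(D_tg+D_t^2/2>\beta/2)\le\Pr(D_tg>\beta/4)\le\exp\big(-12.5\log(2M)\log(eT)\big)=:p.$$
Thus $C_t\le Y_{t-1}+p\le(1+\xi)Y_{t-1}$, where $\xi=2p/\beta$.

On $F$ the inner product in (1) now telescopes, and each bracket is at least
$$1-Y_{iT}+Y_{iT}(1+\xi)^{-T}\ge(1+\xi)^{-T}.$$
So (1) is at least $1-MT\xi$ on $F$. Since $\beta\ge1/(100M)$, we have $MT\xi\le200M^2Tp\le0.01$. The total variation distance is therefore at most $\mathbb P_\nu(F^c)+0.01\le\mathbb P_\nu(E^c)+0.02$.

Finally, $|\mathcal B|>\alpha M$ with probability at most $0.01$, by Markov's inequality. In that case use the empty set instead. ∎

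Under $\mathbb P_0$, let $\pi^{\rm pull}$ be the law of the pull of a uniformly random agent in a uniformly random round. Let $\pi^{\rm rec}$ be the law of the recommendation of a uniformly random agent.

**Lemma 13.** *Suppose that under $\theta$, an attack with $\mathbb E|\mathcal B|\le\beta M$ gives a record within distance $0.04$ of $\mathbb P_0$. Let $H\subseteq\mathcal A$ satisfy $\pi^{\rm rec}(H)\ge1/2$, and let every arm of $H$ have gap at least $\gamma$. Then the worst-case simple regret is at least $0.45\gamma$.*

*Proof.* Under the attack, the expected fraction of agents that recommend an arm of $H$ is at least $0.46$. The expected fraction of Byzantine agents is at most $0.005$. So in expectation at least $0.45M$ good agents recommend an arm of $H$. This proves the bound on average over $\mathcal B$, and hence for some fixed $\mathcal B$. ∎

*Proof of Theorem 6.* Let each agent recommend a uniformly random past pull. Then $\pi^{\rm rec}=\pi^{\rm pull}$, and the regret is $T$ times the simple regret. Choose $j$ with $\pi^{\rm pull}(e_j)\le1/d$. Take $\nu=0$ and $\theta=\Delta e_j$, where $\Delta^2=Vd/(100T)$. Since $T\ge d^2$, we have $\Delta^2\le V/\log(eT)$.

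All agents pull $e_j$ the same number of times, and $E$ fails only if that number exceeds $100T/d$. So $\mathbb P_0(E^c)\le0.01$. Lemmas 12 and 13, with $H=\mathcal A\setminus\{e_j\}$, give regret at least $0.45\Delta T$. ∎

### A.3 Analysis of Algorithm 1

*Proof of Lemma 7.* A poll takes $hkn$ rounds, and there are $L+m(2L+1)\le2(m+1)\iota$ polls. This gives the duration. The bound on $\epsilon$ follows from $G\le2\Gamma_{\alpha\sqrt h}(S)$. Put $\delta=e^{-\iota}\le1/(32KMT^3)$.

**Clean polls.** Call a poll at level $\ell$ *clean* if every bucket has a majority of good agents among its $k$ assignments, and every good report is within $\rho_\ell$ of the true mean. In a clean poll, every median is within $\rho_\ell$ of the true mean.

The $k$ agents assigned to a bucket are independent and uniform. By Hoeffding's inequality, they lack a good majority with probability at most $e^{-k\kappa^2/2}\le\delta$. A good report has standard deviation $2^\ell/\sqrt n$, so it errs by more than $\rho_\ell$ with probability at most $\delta$. There are at most $MT$ buckets and at most $MT$ good reports. Hence, given the past, the pilot or any one trial contains an unclean poll with probability at most $2MT\delta\le1/16$.

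**The pilot.** Let $f(x)=\langle\theta-\phi,x\rangle$, so $|f|\le2$ on $S$. If the pilot's polls are clean, then $\theta$ satisfies the constraints of step 2. So $\phi$ satisfies them too, and $|f|\le2\rho_\ell$ on the whole sample of level $\ell$.

Each set $\{x\in S:|\langle v,x\rangle|>t\}$ is the union of two halfspaces restricted to $S$. By the Sauer–Shelah lemma, there are at most $(K+1)^{2d+2}\le e^{4d\iota}$ such sets. One of mass greater than $5d\iota/J_\ell$ is missed by the sample with probability at most $e^{-5d\iota}$. Therefore, except with probability $(2MT+L)\delta$,
$$\pi\big(|f|>2\rho_\ell\big)\le5d\iota/J_\ell\qquad(1\le\ell\le L).\tag{2}$$

Now fix an arm $a$ and a trial, and write $u=u_a$. Condition on everything before that trial, and assume (2).

**An ideal estimate.** Define a variable $\zeta_{\ell j}$ for every entry. If the entry is promoted and its first report in Poll(0) comes from a good agent, let $\zeta_{\ell j}$ be the error of that report, clipped to $[-\rho_0,\rho_0]$. Otherwise, let it be an auxiliary independent $N(0,1/n)$ variable, clipped in the same way.

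Which case applies is decided before the relevant noise is drawn. So each $x_{\ell j}$ and each $\zeta_{\ell j}$ has a fixed law given everything revealed before it. These variables are therefore mutually independent, whatever the adversary does. Also $\mathbb E\zeta_{\ell j}=0$. Put
$$Z^\circ=\langle\phi,a\rangle+\sum_{\ell=0}^L\frac1{J_\ell}\sum_{j=1}^{J_\ell}u(x_{\ell j})\,\psi_\ell\big(f(x_{\ell j})+\zeta_{\ell j}\big).$$

Since $5\rho_\ell=10\rho_{\ell-1}$, we have $\sum_\ell\psi_\ell=\operatorname{clip}_{10\rho_L}$. Since $|f+\zeta|\le2+\rho_0\le10\rho_L$, this clipping has no effect. Thus
$$\mathbb EZ^\circ=\langle\phi,a\rangle+\mathbb E_\pi[uf]=\langle\theta,a\rangle.$$
Using $|\psi_\ell|\le10\rho_\ell$ and $\rho_\ell^2/J_\ell=\rho_0^2/Q$, we get $\operatorname{Var}Z^\circ\le100\iota\rho_0^2\,\mathbb E_\pi u^2/Q$. By Chebyshev's inequality, with probability at least $15/16$,
$$|Z^\circ-\langle\theta,a\rangle|\le40\rho_0\sqrt{\iota\,\mathbb E_\pi u^2/Q}.\tag{3}$$

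**No overflow.** By (2), at each level $\ell\ge1$ the expected number of entries with $|f|>2\rho_\ell$ is at most $5d\iota$. By Markov's inequality, with probability at least $1-5d\iota L/Q\ge15/16$, no such level has more than $Q$ of them. In a clean poll, only these entries can meet the promotion test. So on these events, every entry that meets the test is promoted.

**The effect of the Byzantine agents.** Suppose the trial's polls are clean and there is no overflow. We compare $Z(a)$ with $Z^\circ$ entry by entry.

- *The entry is not promoted.* Then $\ell\ge1$ and $|f|\le4\rho_\ell$, so $|f+\zeta|\le5\rho_\ell$. It contributes zero to both sums.
- *The entry is promoted and its first report is good.* That report is within $2\rho_0$ of the median, so it is not moved. Its error is not clipped either. The two contributions agree.
- *The entry is promoted and its first report is Byzantine.* Then $y_{\ell j}$ is within $3\rho_0$ of the true mean. Since $\psi_\ell$ is 1-Lipschitz, the contributions differ by at most $4\rho_0|u(x_{\ell j})|/J_\ell$.

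Let $I_{\ell j}$ indicate the third case, and put
$$W=\sum_{\ell,j}\frac{4\rho_0}{J_\ell}\,|u(x_{\ell j})|\,I_{\ell j}.$$
We have shown that $|Z(a)-Z^\circ|\le W$ on the stated events. The bijections in Poll(0) are drawn after promotion, so $I_{\ell j}$ has conditional mean at most $\alpha$ given $x_{\ell j}$. Hence $\mathbb EW\le4\iota\alpha\rho_0\mathbb E_\pi|u|$. With probability at least $15/16$,
$$W\le64\iota\alpha\rho_0\,\mathbb E_\pi|u|.\tag{4}$$

**Combining the trials.** Cleanliness, absence of overflow, (3) and (4) hold together with conditional probability at least $3/4$. In that case, since $Q=hM$,
$$|Z(a)-\langle\theta,a\rangle|\le\frac{64\iota\rho_0}{\sqrt h}\,N_{\pi,\alpha\sqrt h}(u)\le\epsilon.$$
By the Azuma–Hoeffding inequality, half or more of the trials fail for $a$ with probability at most $e^{-m/8}\le\delta$. The total failure probability, over the pilot and all arms, is at most $(2MT+L+K)\delta\le T^{-2}$. ∎

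### A.4 Analysis of Algorithm 2

*Proof of Theorem 8.* Write $\Gamma'=\bar\Gamma_{\alpha\sqrt h}(\mathcal A)$. Since $\sqrt h\le9\iota\sqrt{1+d/M}$, we have $\Gamma'\le9\iota\,\bar\Gamma_{\tilde\alpha}(\mathcal A)$. Also $P=O(\iota^3/\kappa^2)$. By Lemma 5 and $T\ge Md$,
$$Ph\le81P\iota^2d\le81P\iota^2\sqrt{dT/M}\le81P\iota^2\,\Gamma_{\tilde\alpha}(\mathcal A)\sqrt T.\tag{5}$$

A completed phase has $4^L\le T$, so every phase that starts has $L+1\le\iota$. With probability at least $1-1/T$, the conclusion of Lemma 7 holds in every completed phase. Gaps are at most 2, so the complementary event adds at most 2 to the expected regret.

On the good event, an optimal arm is never removed, and each arm of $S_L$ has gap at most $4\epsilon_{L-1}$ for $L\ge1$. Phase $L$ occupies at most $\min\{Ph4^L,T\}\le\sqrt{Ph4^LT}$ rounds. For $L\ge1$, it costs a good agent at most
$$\frac{800\,\iota^{3/2}\,\Gamma'}{\sqrt{h4^{L-1}}}\sqrt{Ph4^LT}=1600\,\iota^{3/2}\,\Gamma'\sqrt{PT}.$$
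Phase 0 costs at most $2Ph$, which (5) bounds. Summing over at most $\iota$ phases proves the first claim.

For simple regret, run Estimate($\mathcal A,L$) once, with the largest $L$ such that $Ph4^L\le T$. Recommend the arm with the largest estimate. Then $h4^L>T/(4P)$, and the expected gap is at most $2\epsilon+2T^{-2}$. Lemma 7 bounds the first term and (5) bounds the second, as required. If there is no such $L$, then $T<Ph$. In that case (5) shows that the claimed bound, with a large enough constant, exceeds the trivial bound 2. ∎

### A.5 Impossibility Result Proof

*Proof of Theorem 9.* If $\alpha<1/M$, then $\Gamma_\alpha\le2\Gamma_0$, and it suffices to treat $\alpha=0$. So assume $\alpha=0$ or $\alpha\ge1/M$. Fix a protocol, and put
$$\Gamma=\Gamma_\alpha(\mathcal A),\qquad\omega=\alpha+\frac1{\sqrt M},\qquad s=\frac1{2000\sqrt{T\log(2M)}}.$$
Call $v\in\operatorname{span}\mathcal A$ *hidden* if
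$$\max_{x\in\mathcal A}|\langle v,x\rangle|\le\Gamma\qquad\text{and}\qquad\mathbb E_{\pi^{\rm pull}}\operatorname{soft}_\alpha(\langle v,x\rangle)^2\le3/M.$$

Let $v$ be hidden, and set $\theta=sv$. Lemma 5 gives $\Gamma\le2\sqrt d$, so $\|\theta\|\le2s\sqrt d\,\chi(\mathcal A)\le1$. Put $\nu(x)=s\operatorname{soft}_\alpha(\langle v,x\rangle)$. For every arm,
$$(\langle\theta,x\rangle-\nu(x))^2\le s^2\alpha^2=V/T.$$
Thus Lemma 12 applies, its event $E$ always holds, and some attack brings the record within $0.03$ of $\mathbb P_\nu$. If $\alpha=0$, the record has law $\mathbb P_\nu$ with no attack.

By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\nu)=\tfrac12MT\,\mathbb E_{\pi^{\rm pull}}\nu^2\le\tfrac32Ts^2<10^{-6}.$$
By Pinsker's inequality, the attacked record is within $0.04$ of $\mathbb P_0$. So Lemma 13 applies to $\theta=sv$ for every hidden $v$. It remains to choose $v$ and $H$.

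*Case 1: $\Gamma\ge8\omega$.* Apply Lemma 11 to the average of $\pi^{\rm pull}$, $\pi^{\rm rec}$ and the uniform distribution. The resulting $v$ is hidden, and
$$\mathbb E_{\pi^{\rm rec}}|\langle v,x\rangle|\le\alpha+\sqrt{3/M}\le2\omega.$$
By Markov's inequality, $H=\{x:\langle v,x\rangle\le4\omega\}$ has $\pi^{\rm rec}(H)\ge1/2$. Some arm has $\langle v,a\rangle=\Gamma$, so each arm of $H$ has gap at least $s\Gamma/2$.

*Case 2: $\Gamma<8\omega$.* Since the rank is at least two, some nonzero $v\in\operatorname{span}\mathcal A$ is orthogonal to one of the arms. Scale it so that $\max_x|\langle v,x\rangle|=\Gamma/8<\omega$. Then $|\operatorname{soft}_\alpha(\langle v,x\rangle)|\le1/\sqrt M$ for every arm, so both $v$ and $-v$ are hidden.

The gaps of any arm under $sv$ and $-sv$ add up to
$$s\big(\max_x\langle v,x\rangle-\min_x\langle v,x\rangle\big)\ge s\Gamma/8.$$
So for one of the two signs, the set $H$ of arms with gap at least $s\Gamma/16$ has $\pi^{\rm rec}(H)\ge1/2$.

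In both cases, Lemma 13 gives simple regret at least $s\Gamma/40$. ∎

### A.6 Optimality Proof

*Proof of Theorem 10.* **Part 1, upper bound.** The quantity $\Psi$ is nondecreasing in $d$ and $K$, so the upper bounds of Lemma 5 apply to all subsets of $\mathcal A$. If $M\ge d$, then $\tilde\alpha\le\sqrt2\alpha$, and Theorem 8 gives regret $\tilde O(\Psi\sqrt T)$.

For general $M$ we have $\tilde\alpha\le\alpha+\sqrt{K/M}$, so Theorem 8 and Lemma 5 give regret $\tilde O((\alpha+\sqrt{K/M})\sqrt T)$. The other branch of $\Psi$ is the guarantee of [2]: in this model, for $T\ge Md$, RCLB has regret $\tilde O((\alpha+1/\sqrt M)\sqrt{dT})$ per good agent. Run whichever protocol has the smaller bound.

**Part 1, lower bound.** Let $\eta=2\sqrt{(\log K)/d}$. Suppose first that $\eta<1$. Take the standard basis together with $K-d$ independent uniform vectors from $\{\pm1/\sqrt d\}^d$. A random vector has inner product of size $1/\sqrt d\le\eta$ with each basis vector. Two random vectors have inner product larger than $\eta$ in size with probability at most $2e^{-d\eta^2/2}=2/K^2$. By a union bound, some choice has all pairwise inner products at most $\eta$ in size. If $\eta\ge1$, any $K$ distinct unit vectors that include the basis have this property.

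The resulting set $\mathcal A$ contains the basis, so $\chi(\mathcal A)\le\sqrt d$ and Theorem 9 applies. By Lemma 5,
$$\Gamma_\alpha(\mathcal A)\ge\max\Big\{\alpha,\ \sqrt{d/M},\ \min\{\alpha/\eta,\sqrt{K/M}\}\Big\}=\Omega\big(\Psi/\sqrt{\log K}\big).$$
The last step uses $\Psi\le\alpha+\sqrt{d/M}+\min\{\alpha\sqrt d,\sqrt{K/M}\}$. Hence
$$R^*(\mathcal A)=\Omega\left(\Psi\sqrt{\frac T{\log K\,\log(2M)}}\right).$$

**Part 2.** Since $\tilde\alpha\le\sqrt2\alpha$, both upper bounds follow from Theorem 8, applied to each subset inside its span. The lower bound on $r^*(\mathcal A)$ is Theorem 9.

By Lemma 5, a subset of rank at most one has $\Gamma_\alpha\le\alpha+1/\sqrt M\le\Gamma_\alpha(\mathcal A)$. So $\bar\Gamma_\alpha(\mathcal A)$ is attained on a subset of rank at least two. Theorem 9, applied to that subset, gives the remaining lower bound. ∎
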